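# On the Inapproximability of Constructing a Consensus Clustering from Multiple Clusterings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $k$ partitions of the same data set, each with the same number of sets, we wish to align their sets so that the total symmetric difference between aligned sets is minimum. Berman, DasGupta, Kao and Wang proved this problem MAX-SNP-hard; their reduction gives a factor of about $1.0002$. Using the recently announced Unique Games Theorem, we show that it is NP-hard to approximate within $10/9$ when $k$ is part of the input, even if every set has three elements. Under the same theorem, we obtain $1.095$ for sets of size three and $1.054$ for sets of size two, for every sufficiently large fixed $k$. For $k=3$ and sets of size two we obtain $459/458$, or $773/772-\varepsilon$ without Unique Games.

**Keywords:** computational complexity, hardness of approximation, consensus clustering.

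## 1 Introduction

Different clustering algorithms usually return different partitions of the same data. One way to summarize these partitions is to match up their clusters and measure how much the matched clusters differ. Berman, DasGupta, Kao and Wang [3] formalized this as follows, where $\Delta(S,T)$ is the size of the symmetric difference of $S$ and $T$.

> **Problem name:** $k$-partition clustering ($PC_k$)
>
> **Instance:** Partitions $P_j=\{S_{j,1},\dots,S_{j,q}\}$, $1\le j\le k$, of a set $\Sigma$ of $n$ elements.
>
> **Valid Solutions:** An *alignment*, that is, a sequence $\sigma=(\sigma_1,\dots,\sigma_k)$ of permutations of $[q]$.
>
> **Objective:** *minimize* $f(\sigma)=\sum_{i=1}^q\sum_{j<r}\Delta(S_{j,\sigma_j(i)},S_{r,\sigma_r(i)})$.

We write $PC_k(d)$ when every set has exactly $d$ elements, and $PC(d)$ when, in addition, $k$ is part of the input.

The case $k=2$ is solvable in polynomial time [10], and the general case is equivalent to the mean partition problem [12]. A $(2-2/k)$-approximation is given in [3]; see also [1]. The main theorem of [3] states that a special case of $PC_3(2)$ is MAX-SNP-hard. Its proof maps a cubic graph with $m$ edges, of which $a$ must remain uncut, to an instance with optimum $96m+6a$. With the gap of [4] this gives a factor of about $1.0002$. Since $a\le m/3$, no starting gap can make that reduction give more than $49/48$. We know of no stronger published hardness result for $PC_k$.

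### 1.1 Basic Definitions

The sets $S_{1,\sigma_1(i)},\dots,S_{k,\sigma_k(i)}$ form the $i$th *column* of $\sigma$. Let $M_c(x)$ be the fraction of the sets in column $c$ that contain $x$. An element contributes $2$ to $f$ for every pair of partitions that place it in different columns. Hence

$$f(\sigma)=k^2n\,(1-\operatorname{agr}(\sigma)),\qquad\text{where}\quad \operatorname{agr}(\sigma)=\frac1n\sum_{c,x}M_c(x)^2. \tag{1}$$

We write $z_+=\max\{z,0\}$, and $\Phi$ and $\varphi$ for the standard normal distribution function and density.

A *unique game* is a loopless multigraph with a permutation $\pi_e$ of $[R]$ on every edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\ell(v)=\pi_e(\ell(u))$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following theorem from a 2026 preprint. Results marked (UG) depend on it, and may also be read as consequences of the Unique Games Conjecture.

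**Fact 1 (Unique Games Theorem [18])** *For all $\varepsilon,\delta\in(0,1/2)$ there is an $R$ such that it is NP-hard to distinguish bipartite unique games on $[R]$ of value at least $1-\varepsilon$ from those of value at most $\delta$.*

A system of equations $x\oplus y=b$ is a unique game with $R=2$. For a system with $m$ equations, let $a$ be the least number of equations that an assignment violates.

**Fact 2** *For every $\varepsilon>0$ it is NP-hard to distinguish $a/m\le\frac14+\varepsilon$ from $a/m\ge\frac5{16}-\varepsilon$ [11]. For every $\theta\in(0,\pi/2)$, it is NP-hard (UG) to distinguish $a/m\le\frac{1-\cos\theta}2+\varepsilon$ from $a/m\ge\frac\theta\pi-\varepsilon$ [14, 16].*

We need these games to have constant degree. The next lemma is a standard use of the zig-zag product [20].

**Lemma 3 (degree reduction)** *For every $\lambda>0$ there is a $D$ such that a unique game of value $\nu$ can be turned in polynomial time into a $D$-regular game on the same labels, with value in $[\nu,\nu+2\lambda]$. Bipartiteness is preserved.*

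**Proof.** The new vertices are the half-edges. On the half-edges at each vertex, place a $D_0$-regular multigraph whose nontrivial normalized eigenvalues are at most $\lambda$ in absolute value. Such graphs are constructible in every size, with $D_0$ depending only on $\lambda$ (add loops to the expanders of [7] and take powers). For each edge $e$ with halves $h,h'$, join every neighbor of $h$ to every neighbor of $h'$, using $\pi_e$. The result is $D_0^2$-regular and has value at least $\nu$.

Given a labeling of the new game, let $F(h)\in\mathbb R^R$ be the distribution of the label of a random neighbor of $h$. Let $\bar F(u)$ be the distribution of the label of a random half-edge at $u$. The mean of $\|F(h)-\bar F(u)\|_2$ over all half-edges is at most $\lambda$. The labeling therefore satisfies a fraction
$$\mathbb E_e\langle\pi_eF(h),F(h')\rangle\le\mathbb E_e\langle\pi_e\bar F(u),\bar F(v)\rangle+2\lambda\le\nu+2\lambda$$
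of the edges. The last step follows by labeling each $u$ independently according to $\bar F(u)$. ∎

### 1.2 Brief Summary of Our Results

We prove NP-hardness of approximation within the following factors:

- $10/9$ for $PC(3)$ (UG; Theorem 15);
- $1.095$ for $PC_k(3)$ and $1.054$ for $PC_k(2)$, for every sufficiently large fixed $k$ (UG; Theorem 12);
- $459/458$ for the special case treated in [3], and $1.0013$ for $PC_k(2)$ for every $k\ge3$ (UG; Theorem 4);
- $773/772-\varepsilon$ for that special case, without Fact 1 (Theorem 4).

We do not claim that these constants are optimal.

Several tools come from earlier work. The amplifiers are from [4, 13]. The Unique Games reduction follows the pattern of [14, 8], and Gaussian bounds for sets of all sizes were used for an ordering problem in [21]. Lemma 9 combines the induction of De, Mossel and Neeman [6] with Neeman's Hessian computation [17], applied here to negative correlations. The factor $10/9$ also exploits the fact that only $q$ columns are available. For this we adapt the interpolation method [9, 2], and derandomize it using the local approximability of linear programs (compare [15]).

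## 2 Explicit Hardness of $PC_3$

The problem proved MAX-SNP-hard in [3] is the following.

> **Problem name:** Aligned Matching (AlMa)
>
> **Instance:** A cubic graph whose edges are divided into perfect matchings $A$, $B$ and $C$.
>
> **Valid Solutions:** A division of the edges into columns, each with one edge from each matching.
>
> **Objective:** *minimize* the total cost. A column costs $3$ plus its *excess*, which is the number of pairs of its edges that are disjoint.

This is a special case of $PC_3(2)$, with the objective halved.

**Theorem 4** *For every $\varepsilon>0$, AlMa is NP-hard to approximate within $773/772-\varepsilon$. It is NP-hard (UG) to approximate AlMa within $459/458$, and $PC_k(2)$ within $1.0013$ for every $k\ge3$.*

We map a system $I$ with parameters $m$ and $a$ to an instance with $16m$ columns such that:

**(i)** some alignment has total excess $a$;

**(ii)** every alignment has total excess at least $a$.

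By Lemma 3, and by repeating equations, we may assume that every variable occurs $D$ times, where $D$ is a large even constant.

For large even $D$ there is a *bi-wheel* with $D$ contacts [13, Theorem 1]. It consists of two cycles of length $7D/2$, in which every seventh vertex is a *contact*, and a perfect matching between the non-contacts of one cycle and those of the other. For every vertex set $X$, the number of edges leaving $X$ is at least the smaller of the numbers of contacts inside and outside $X$.

Build a system $I'$ as follows. Replace each variable by a bi-wheel whose vertices are variables and whose edges are equalities. For each contact $v$, add a *pendant* variable $v^*$ and the equality $v=v^*$. Write each equation of $I$ on two pendants of the appropriate bi-wheels, using every pendant once. The system $I'$ has $16m$ variables.

Every assignment violates at least $a$ equations of $I'$. Indeed, first give each pendant the value of its contact. Then give each bi-wheel, with its pendants, the majority value of its contacts. Neither step increases the number of violations.

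The graph has two vertices $v^0,v^1$ for each variable $v$ of $I'$. An equation $u\oplus v=b$ gives the two edges $\{u^i,v^{i\oplus b\oplus1}\}$, $i=0,1$. The two vertices of each pendant are also joined by a *rung*. We distribute the edges as follows.

- Along each cycle, $\{v_j^1,v_{j+1}^0\}\in B$ and $\{v_j^0,v_{j+1}^1\}\in C$.
- The edges of all other equalities introduced in $I'$ belong to $A$.
- The rungs belong to $B$, and the edges of the equations of $I$ belong to $C$.

Each vertex meets one edge of each class, and the graph is simple. The edges that join equal superscripts form a matching, so a triangle would contain exactly one of them. The ends of such an edge have no common neighbor, so there is no triangle. Thus a column of excess $0$ is a *star*, and a column of excess $1$ is a path of three edges.

**Lemma 5 (proof of Property (i))** *Some alignment has exactly $a$ disjoint pairs in its columns, each consisting of an $A$-edge and a $C$-edge.*

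**Proof.** Extend an optimal assignment $\alpha$ of $I$ to $I'$, and choose the vertices $v^{\alpha(v)}$. Every edge has exactly one chosen end, except that each violated equation has one edge with two chosen ends and one with none. For each violated equation, unchoose one end of the former edge. The stars at the remaining chosen vertices are edge-disjoint. For each violated equation they miss three edges: the $A$-edge and the rung at the unchosen vertex, and the $C$-edge at the other end of that rung. These form a path, which we use as a column. ∎

**Lemma 6 (from alignments to cuts)** *If an alignment has total excess $e$, the vertices can be colored black and white with at most $2e$ monochromatic edges.*

**Proof.** Blacken the center of every star, and the vertex $x_1$ of every path column $x_0x_1x_2x_3$. A column of excess at least $2$ pays for its three edges. A path column pays for $x_2x_3$ and for the third edge at $x_1$. At most $2e$ edges are paid for.

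Every other edge contains the black vertex of its own column. Its other end is not the center of another star. Nor is it the black vertex of another path, since the edge would then have been paid for. So the other end is white. ∎

**Lemma 7 (proof of Property (ii))** *Every alignment has total excess $e\ge a$.*

**Proof.** Let $s$ be the indicator of the black vertices in Lemma 6, and put
$$y_v=\tfrac12\bigl(s(v^1)+1-s(v^0)\bigr)\in\{0,\tfrac12,1\}.$$
Round all values $\frac12$ in the same direction, chosen by one fair coin.

An equality $u=v$ introduced in $I'$ is violated with probability $|y_u-y_v|$. At least $2|y_u-y_v|$ of its two edges are monochromatic.

Now consider an equation of $I$, together with its two edges and two rungs. If both of its $y$-values are integral, it is violated only when both edges are monochromatic. If $j\ge1$ of them equal $\frac12$, then $j$ rungs are monochromatic, and it is violated with probability at most $j/2$.

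The expected number of violations in $I'$ is therefore at most half the number of monochromatic edges. This gives $a\le e$. ∎

The optimum is thus $48m+a$. The first part of Fact 2 gives $773/772-\varepsilon$. The second part, with $\theta=2\pi/9$, distinguishes $a/m\le0.117$ from $a/m\ge0.2222$, and $48.2222/48.117>459/458$.

For general $k$, take $k_A,k_B,k_C$ copies of $A,B,C$, where these numbers sum to $k$, differ by at most one, and $k_B$ is largest. Put $w=k_Ak_C$ and $w'=k_Ak_B+k_Bk_C+k_Ak_C\le5w$. The optimum is $2(16mw'+aw)$. The upper bound follows from Lemma 5. The lower bound follows by applying Lemma 7 to one random copy of each matching. The resulting ratio is at least $80.2222/80.117>1.0013$. This completes the proof of Theorem 4.

## 3 A Gap Problem on Hypergraphs

Fix $d\in\{2,3\}$. Let $Z_1,\dots,Z_d$ be jointly normal, standard, and with pairwise correlation $-1/2$. Define
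$$\Gamma(\mu)=\Pr[\Phi(Z_i)\le\mu\text{ for all }i],\qquad Y=\Pr[Z_1=\max_iZ_i\mid Z_1],\qquad \beta=\frac{\arcsin(3/4)}\pi=0.269946\ldots$$

We can write $Z_2=(-Z_1+\sqrt3X)/2$ and, if $d=3$, $Z_3=(-Z_1-\sqrt3X)/2$, with $X$ an independent standard normal. So $Y=\Phi(\sqrt3Z_1)$ for $d=2$, and $Y=(2\Phi(\sqrt3Z_1)-1)_+$ for $d=3$. If $X'$ is another independent standard normal, Sheppard's formula gives
$$\mathbb E(2\Phi(\sqrt3Z_1)-1)^2=\mathbb E\bigl[\operatorname{sgn}(\sqrt3Z_1-X)\operatorname{sgn}(\sqrt3Z_1-X')\bigr]=2\beta.$$
Hence
$$\mathbb EY=\frac1d,\qquad \mathbb EY^2=\begin{cases}(1+2\beta)/4&\text{if }d=2,\\ \beta&\text{if }d=3.\end{cases}\tag{2}$$

**Theorem 8 (UG)** *For every $\eta>0$ there are a constant $K_0$ and a polynomial-time reduction from 3SAT to $K_0$-regular $d$-uniform hypergraphs $(W,E)$, with repeated edges allowed, that has the following properties.*

**(Yes)** *If the formula is satisfiable, $W$ can be split into equal color classes $0,1,2$, and at least a $1-\eta$ fraction of the edges can be declared* planted*. The vertices of a planted edge have distinct colors. If $d=2$, the planted edges at each vertex lead to the other two colors equally often.*

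**(No)** *Otherwise, every $A\subseteq W$ contains at least a fraction $\Gamma(|A|/|W|)-\eta$ of the edges.*

We use standard notions on the uniform space $[3]^R$; see [19]. The operator $N_t$ resamples each coordinate with probability $1-t$. The function $L_aF$ is $F$ minus its average over coordinate $a$, and $\operatorname{Inf}_a(F)=\|L_aF\|_2^2$. If $|F|\le1$, then $\sum_a\operatorname{Inf}_a(N_tF)\le1/(1-t)$. By hypercontractivity [19, Chapter 10], for every $t\in(0,1)$ there is a $\delta\in(0,1]$ with $\|N_tF\|_{2+\delta}\le\|F\|_2$ for all $R$ and $F$.

A *$t$-noisy rainbow tuple* $(y^1,\dots,y^d)$ is drawn as follows. For each coordinate, choose $d$ distinct symbols uniformly. Then resample each entry independently with probability $1-t$.

Let $\Gamma_t$ be defined like $\Gamma$, with correlation $-t^2/2$. These functions are $d$-Lipschitz and converge pointwise to $\Gamma$ as $t\to1$, so they converge uniformly.

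**Lemma 9 (functions with small influences)** *Let $t\in(0,1)$. The function $\Gamma_t$ is convex. For every $\varepsilon>0$ there is a $\tau>0$ such that, if $F:[3]^R\to[0,1]$ has $\operatorname{Inf}_a(N_tF)\le\tau$ for all $a$, then a $t^3$-noisy rainbow tuple satisfies*
$$\mathbb E\prod_iF(y^i)\ge\Gamma_t(\mathbb EF)-\varepsilon.$$

**Proof.** Put $\rho=t^2/2$, and in this proof let the $Z_i$ have pairwise correlation $-\rho$. Their covariance matrix is positive definite, so
$$J(x)=\Pr[Z_i\le\zeta_i\text{ for all }i],\qquad \zeta_i=\Phi^{-1}(x_i),$$
is smooth on $(0,1)^d$. Slepian's inequality gives $J(x)\le\prod_ix_i$.

Write subscripts on $J$ for partial derivatives, and put $\varphi_i=\varphi(\zeta_i)$. The variables $Z_j+\rho Z_i$, $j\ne i$, are independent of $Z_i$. So $J_i$ is their joint distribution function evaluated at $(\zeta_j+\rho\zeta_i)_{j\ne i}$. Differentiating again gives
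$$J_{ij}\ge0\quad(i\ne j),\qquad J_{ii}=\rho\sum_{j\ne i}\frac{\varphi_j}{\varphi_i}J_{ij}.\tag{3}$$
All second derivatives are nonnegative, so $\Gamma_t(\mu)=J(\mu,\dots,\mu)$ is convex.

We have $\mathbb E\prod F(y^i)=\mathbb E\prod(N_{t^2}F)(z^i)$, where $(z^i)$ is a $t$-noisy rainbow tuple. Replace $N_{t^2}F$ by $g=\kappa+(1-2\kappa)N_{t^2}F$, with $\kappa=\varepsilon/(4d)$. This changes each side of the desired inequality by at most $\varepsilon/4$.

Consider the martingales $X_a^i=\mathbb E[g(z^i)\mid z^i_1,\dots,z^i_a]$, with increments $D^i_a$. Given the first $a-1$ coordinates of the tuple, $D_a^i=h_i(z^i_a)$ for some mean-zero function $h_i$ on $[3]$. For $i\ne j$ we have
$$\mathbb E[h_i(z_a^i)h_j(z_a^j)]=-\rho\,\mathbb E[h_ih_j].$$
Expand $J(X_a)$ about $X_{a-1}$. The linear term has mean zero. By (3), the quadratic term has mean
$$\frac\rho2\sum_{i<j}\frac{J_{ij}}{\varphi_i\varphi_j}\,\mathbb E(\varphi_jh_i-\varphi_ih_j)^2\ge0.$$
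The third derivatives of $J$ are bounded on $[\kappa,1-\kappa]^d$. Summing over $a$ gives
$$\mathbb E\prod_ig(z^i)\ge\mathbb EJ(X_R)\ge\Gamma_t(\mathbb Eg)-C\sum_{i,a}\mathbb E|D_a^i|^3,$$
where $C$ depends only on $t$ and $\varepsilon$.

Finally, $|D_a^i|\le1$, and $D_a^i$ is a conditional expectation of $L_ag=(1-2\kappa)N_tL_aN_tF$. Hypercontractivity gives $\mathbb E|D_a^i|^3\le\operatorname{Inf}_a(N_tF)^{1+\delta/2}$. The error term is therefore at most $Cd\tau^{\delta/2}/(1-t)$, which is below $\varepsilon/2$ for small $\tau$. ∎

In particular, $\Gamma$ is convex.

**Proof of Theorem 8.** Choose a rational $t<1$ with $3(1-t^3)\le\eta/2$ and $|\Gamma_t-\Gamma|\le\eta/4$. Put $\varepsilon=\eta/4$ and $B=\lceil12/\eta\rceil$, and take $\tau$ from Lemma 9. By Fact 1 and Lemma 3, we may start from a regular bipartite game of constant degree, with sides $U$ and $V$. Its value is either at least $1-\eta/6$ or less than $\varepsilon\tau^2(1-t)/4$.

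Let $W=V\times[3]^R\times[B]$. To generate an edge, choose:

- a random $u\in U$, and independent random edges $e_i=(u,v_i)$ for $1\le i\le d$;
- a $t^3$-noisy rainbow tuple $(y^i)$;
- distinct random tags $b_i\in[B]$.

Output the vertices $(v_i,\,y^i\circ\pi_{e_i}^{-1},\,b_i)$. Realize this experiment by a constant number of equally likely outcomes for each $u$, and let $E$ list all outcomes. Each output vertex is uniform in $W$, and $|U|=|V|$. So the hypergraph is regular of constant degree.

*Property (Yes).* Take a labeling $\ell$ that satisfies a $1-\eta/6$ fraction of the game. Color $(v,z,b)$ by the symbol $z_{\ell(v)}$. Declare an outcome planted if all the $e_i$ are satisfied and no entry in coordinate $\ell(u)$ was resampled. This happens with probability at least $1-\eta$, and the colors are then the distinct symbols $y^i_{\ell(u)}$. If $d=2$, replacing one of these two symbols by the unused symbol is an involution on the planted outcomes that fixes the other vertex. This proves the balance condition.

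*Property (No).* Making the tags independent changes probabilities by at most $3/B\le\eta/4$. Let $F_v(z)$ be the fraction of tags $b$ with $(v,z,b)\in A$, and put $F_u(y)=\mathbb E_{e=(u,v)}F_v(y\circ\pi_e^{-1})$. With independent tags, the edge lies in $A$ with probability $\mathbb E_u\mathbb E\prod_iF_u(y^i)$.

Suppose that an $\varepsilon$ fraction of the vertices $u$ have a coordinate $a$ with $\operatorname{Inf}_a(N_tF_u)>\tau$. Influence is convex, so at least a $\tau/2$ fraction of the edges $e=(u,v)$ at such a vertex have $\operatorname{Inf}_{\pi_e(a)}(N_tF_v)\ge\tau/2$. Each $v$ has at most $2/(\tau(1-t))$ coordinates of such influence. Label $u$ by $a$, and $v$ by a random one of these coordinates. In expectation this satisfies at least a fraction $\varepsilon\tau^2(1-t)/4$ of the game, a contradiction.

So Lemma 9 applies to all but an $\varepsilon$ fraction of the $F_u$. Since $\mathbb E_u\mathbb EF_u=|A|/|W|$, convexity bounds the probability below by $\Gamma_t(|A|/|W|)-2\varepsilon$. The errors sum to at most $\eta$. ∎

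We use Property (No) in the following form.

**Lemma 10 (maxima over edges)** *Assume (No), and let $g:W\to[0,1]$ be a random function. Let $Q$ be a nondecreasing function such that $Q(Z_1)$ is distributed as $g(w)$ for a uniform $w\in W$. Then*
$$\frac1d\,\mathbb E_g\,\mathbb E_{e\in E}\max_{w\in e}g(w)\le\mathbb E[Q(Z_1)Y]+\eta.$$

**Proof.** Apply (No) to $\{w:g(w)\le s\}$. Since $\Gamma$ is convex,
$$\Pr[\max_{w\in e}g(w)\le s]\ge\Gamma(\Pr[g(w)\le s])-\eta=\Pr[\max_iQ(Z_i)\le s]-\eta.$$
Integrate over $s\in[0,1]$, and use $\mathbb E\max_iQ(Z_i)=d\,\mathbb E[Q(Z_1)Y]$. ∎

We now turn hypergraphs into partitions. Fix an integer $T$, repeat every edge $T$ times, and put $K=TK_0$. Let $\Sigma=W\times[K]$, and call $\{w\}\times[K]$ the *block* of $w$.

A *scheme* $\omega$ gives, for each $w$, a bijection $\omega_w$ from the $K$ edges at $w$ to $[K]$. It defines a partition $P(\omega)$ of $\Sigma$ into the $q=n/d$ sets $\{(w,\omega_w(e)):w\in e\}$.

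A multiset $\Omega$ of schemes is *admissible* if, for every edge $e$ and a uniform $\omega\in\Omega$, the bijections $\omega_w$, $w\in e$, are independent and uniform. Our instances consist of the partitions $P(\omega)$ for $\omega$ in an admissible $\Omega$. Two distinct elements then share a set in at most a fraction $K\cdot K^{-2}=1/K$ of the partitions.

Put $\theta=K^{-1/3}$. Given an alignment, call a pair $(c,x)$ an *agent* if $M_c(x)\ge\theta$. A column has at most $d/\theta$ agents, and an element has at most $1/\theta$.

For any partition $P$ of $\Sigma$, form a bipartite multigraph between the columns and the sets of $P$. Each agent $(c,x)$ gives an edge of weight $M_c(x)$ from $c$ to the set containing $x$. Let $\nu(P)$ be the maximum weight of a matching, and let $\|M\|^2$ be the sum of $M_c(x)^2$ over all agents.

**Lemma 11 (from agreement to matchings)** *If any two elements share a set in at most a $1/K$ fraction of the input partitions, then*
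$$\operatorname{agr}(\sigma)\le\frac{2\,\mathbb E_j\nu(P_j)-\|M\|^2}{n}+4\theta.$$

**Proof.** Pairs that are not agents contribute at most $\theta$ to the agreement. Let $S(c,j)$ be the set of $P_j$ in column $c$. Then
$$\|M\|^2=\mathbb E_j\sum_c\ \sum_{x\in S(c,j):\ (c,x)\text{ an agent}}M_c(x).$$
The innermost sum is at most its largest term plus the number of pairs of its terms. For each $j$, the largest terms form a matching. The pairs contribute at most $qd^2/(2\theta^2K)\le\frac32\theta n$ in total. So $\|M\|^2\le\mathbb E_j\nu(P_j)+\frac32\theta n$. Double this inequality and subtract $\|M\|^2$. ∎

## 4 Hardness of $PC_k$ for Large Fixed $k$

**Theorem 12 (UG)** *For every $\varepsilon>0$ and every sufficiently large fixed $k$, it is NP-hard to approximate $PC_k(2)$ within $\frac{9-6\beta}7-\varepsilon$, and $PC_k(3)$ within $\frac{3(1-\beta)}2-\varepsilon$. The two constants are $1.0543\ldots$ and $1.0950\ldots$*

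Color $W$ greedily with $dK_0$ colors so that vertices of a common edge receive different colors. Number the edges at each vertex. Choose a permutation of $[K]$ for each color, and obtain $\omega_w$ by applying the permutation of the color of $w$ to this numbering. All possible choices form an admissible $\Omega$ of constant size $k_1$.

First let $k$ be a multiple of $k_1$, and repeat $\Omega$ accordingly. If $d=2$, take the disjoint union of $k!$ copies of the instance, one for each ordering of its $k$ partitions.

**Lemma 13 (completeness)** *In case (Yes), the instance for $d=2$ has an alignment of agreement at least $\frac5{12}(1-3\eta)^2$. For $d=3$, the instance of every admissible $\Omega$ has an alignment of agreement at least $\frac13(1-3\eta)^2$.*

**Proof.** Each element inherits the color in $\{0,1,2\}$ of its block. Let $\gamma(x)$ be the fraction of the sets containing $x$ that come from planted edges. Its mean over each color class is at least $1-3\eta$.

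Give each element of color $0$ its own column, and put its planted sets there. This uses $n/3$ columns and places no set twice. For $d=3$, fill the vacant positions arbitrarily and apply Jensen's inequality.

For $d=2$, each element $x$ of color $1$ also claims its planted sets whose other element has color $2$. These occupy a set $H_x\subseteq[k]$ of partitions, with $|H_x|=\gamma(x)k/2\le k/2$. Choose an involution $\iota_x\ne\mathrm{id}$ of $[k]$ with $\iota_x(H_x)\cap H_x=\emptyset$. In the copy indexed by the ordering $\pi$, the element $x$ claims the positions $\pi(H_x)$. Its copies indexed by $\pi$ and $\pi\iota_x$ can therefore share a column. This uses the remaining $n/6$ columns. After the vacant positions are filled, the agreement is at least $(\frac13+\frac1{12})(1-3\eta)^2$. ∎

**Lemma 14 (soundness)** *In case (No), every alignment has agreement at most $\mathbb EY^2+2\eta+4\theta$.*

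**Proof.** Let $g(x)$ be the largest weight of an agent at $x$, or $0$ if there is none. Then $\|M\|^2\ge\sum_xg(x)^2$ and $\nu(P)\le\sum_{S\in P}\max_{x\in S}g(x)$.

Within each copy of the instance, a random set is obtained by choosing a random edge and an independent uniform element from each of its blocks. Lemma 10 therefore gives, within each copy,
$$\frac2d\,\mathbb E_S\max_{x\in S}g(x)-\mathbb E_xg(x)^2\le2\,\mathbb E[Q(Z_1)Y]-\mathbb EQ(Z_1)^2+2\eta\le\mathbb EY^2+2\eta.$$
Average over the copies and apply Lemma 11. ∎

Take $\eta$ small and $T$ large. Then (1), (2) and the two lemmas give the stated ratios.

For arbitrary $k$, build the instance for the next multiple $k'$ of $k_1$ and delete $k'-k$ partitions. This changes the optimum by at most $2nk_1k'$. That is negligible for large $k$, since the optimum in case (No) is at least $nk'^2/2$. This completes the proof of Theorem 12.

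## 5 Hardness within $10/9$

**Theorem 15 (UG)** *It is NP-hard to approximate $PC(3)$ within $10/9$.*

In this section $d=3$. The proof of Lemma 14 allows every element a column of its own. In fact there are only $n/3$ columns, and agents in the same column compete for its single position in each partition. We exploit this competition in three steps.

1. We bound the gain of one column whose agents face independent random prices.
2. We show that a uniformly random scheme can be replaced by such prices.
3. We replace the random scheme by polynomially many explicit schemes.

Define $\xi(u)=0$ for $u<\frac12$ and $\xi(u)=(7u-2)/5$ for $\frac12\le u\le1$. A *price* is $\xi(U)$, with $U$ uniform in $[0,1]$. Its mean is $13/40$, and its distribution function on $[0,1]$ is $G(x)=\max\{\frac12,\frac{5x+2}7\}$.

Put $I(y)=\int_0^y\xi(u)\,du$. For $g,y\in[0,1]$ we have
$$gy\le\mathbb E(g-\xi(U))_++I(y).\tag{4}$$

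**Lemma 16 (one column)** *If $1\ge M_0\ge\dots\ge M_r\ge0$ and $\xi_0,\dots,\xi_r$ are independent prices, then*
$$2\,\mathbb E\max_j(M_j-\xi_j)_+-\sum_jM_j^2\le\frac7{20}.$$

**Proof.** Put $s=1-M_0$. Since $G(x)\ge1-\frac57(1-x)$,
$$\mathbb E(M_0-\xi_0)_+=\frac{27}{40}-\int_{M_0}^1G\le\frac{27}{40}-s+\frac5{14}s^2.$$
So the index $0$ alone contributes at most $\frac7{20}-\frac27s^2$.

Add the other indices in order. Adding $j\ge1$, with $b=M_j$, raises the expected maximum by
$$\int_0^bG(b-y)\prod_{i<j}\bigl(1-G(M_i-y)\bigr)\,dy.$$
The factor with $i=0$ is at most $h(y)=\min\{\frac12,\frac57(s+y)\}$, and the other factors are at most $\frac12$. So index $j$ contributes at most
$$N(b)=2^{2-j}\int_0^bG(b-y)h(y)\,dy-b^2.$$

For $b\ge\frac3{10}$ we have $N'(b)\le G(b)-2b<0$, so it suffices to consider $b\le\frac3{10}$. There $G=\frac12$. With $c_j=\frac57\,2^{-j}$ we get
$$N(b)\le2c_jsb-(1-c_j)b^2\le\frac{c_j^2s^2}{1-c_j}\le\frac{14}9c_j^2s^2.$$
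The sum over $j\ge1$ is at most $\frac{50}{189}s^2\le\frac27s^2$. ∎

**Lemma 17 (a numerical estimate)** $\ 2\,\mathbb EI(Y)+\frac7{60}<0.2592$.

**Proof.** Let $p(y)=\frac75(y-\frac12)(y-\frac1{14})$. Then $2I(y)=p(y)$ for $y\ge\frac12$, and $I(y)=0$ otherwise. By (2) and $\Pr[Y>0]=\frac12$,
$$\mathbb E[p(Y);\,Y>0]=\tfrac75\beta-\tfrac4{15}+\tfrac1{40}<0.13626.$$

It remains to add $\mathbb E[-p(Y);\,0<Y<\frac12]$. At $y=2\Phi(\sqrt3z)-1>0$, the density of $Y$ is $e^{z^2}/(2\sqrt3)$. If $y\le\frac12$, then $z<0.4$, and the density is below $0.34$. On $(0,\frac12)$ the function $-p$ is positive only on $(\frac1{14},\frac12)$, where its integral is $\frac9{490}$. The added term is thus below $0.00625$. Finally, $0.13626+0.00625+\frac7{60}<0.2592$. ∎

**Lemma 18 (interpolation)** *Assume (No). Fix any agents, with weights in $[0,1]$, in $n/3$ columns. If all the $\omega_w$ are independent and uniform, then*
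$$\frac{2\,\mathbb E\nu(P(\omega))-\|M\|^2}n\le0.2592+2\eta+O(T^{-1/3}),$$
*where the implied constant is absolute.*

**Proof.** We consider collections of two kinds of *items*.

- A *bundle* of type $e\in E$ makes one request to each block of $e$. Its price is zero.
- A *single* of type $w\in W$ makes one request to the block of $w$. It carries an independent random price.

Here $E$ is the edge multiset before the $T$-fold repetition. In each block independently, the requests are ordered at random. The first $K$ receive distinct random elements of the block, and the others receive nothing.

An item that received $x$ may be sold to an agent $(c,x)$, for a profit of $M_c(x)$ minus its price. Each item is sold at most once, and each column buys at most once. The *value* of the collection is the maximum total profit. With exactly $T$ bundles of each type and no singles, the expected value is $\mathbb E\nu(P(\omega))$.

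Call a block *full* if it has at least $K$ requests. We can generate the assignment for a larger collection from that of a smaller one. A new request to a block that is not full receives a uniform unused element. A new request to a full block either receives nothing or takes the element of one earlier request. Adding or altering one item, with all others fixed, changes the value by at most $1$. So adding an item changes the expected value by at most $4$.

Put $\varepsilon=T^{-1/3}$, $T'=(1-\varepsilon)T$ and $K'=(1-\varepsilon)K$. For $s\in[0,1]$, take independent Poisson numbers of items of all types, with mean $(1-s)T'$ for each bundle type and $sK'$ for each single type. Let $v(s)$ be the expected value.

A Poisson variable of mean $T'$ differs from $T$ by at most $2\varepsilon T$ in expectation. Hence
$$\mathbb E\nu(P(\omega))\le v(0)+O(\varepsilon n).\tag{5}$$
At $s=1$, each element is held by at most one single, and the prices are independent. Lemma 16, summed over the columns, gives
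$$2v(1)-\|M\|^2\le\frac n3\cdot\frac7{20}.\tag{6}$$

Differentiating the Poisson probabilities gives
$$v'(s)=K'\sum_{w\in W}\mathbb E[\text{gain from a new single of type }w]-T'\sum_{e\in E}\mathbb E[\text{gain from a new bundle of type }e].$$

Condition on the current items, their prices and their elements. For an unused element $x$, let $g(x)\in[0,1]$ be the gain from adding an item of price zero that holds only $x$. A single of price $\xi_0$ at $x$ gains exactly $(g(x)-\xi_0)_+$. A bundle holding $x,y,z$ gains exactly $\max\{g(x),g(y),g(z)\}$, because it can be sold only once.

Define a random function on $W$ by letting $g(w)$ be the gain of a uniform unused element of block $w$, chosen independently for each block. Put $g(w)=0$ if the block is full. Lemma 10 and (4) give
$$\frac13\,\mathbb E\max_{w\in e}g(w)\le\mathbb E(g(w)-\xi_0)_++\mathbb EI(Y)+\eta,\tag{7}$$
where $e$ on the left and $w$ on the right are uniform.

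These expressions give the actual gains unless the new item meets a full block, and in that event the error is bounded by a constant. The number of requests to a block is Poisson with mean $K'$. By Chebyshev's inequality, a block is full with probability at most $1/(\varepsilon^2K)\le\varepsilon$.

Since $T'|E|=K'|W|/3$ and $K'|W|\le n$, inequality (7) yields
$$v'(s)\ge-n\bigl(\mathbb EI(Y)+\eta+O(\varepsilon)\bigr).$$
Integrate over $s$, and combine the result with (5), (6) and Lemma 17. ∎

**Lemma 19 (derandomization)** *For every $K$ and $\varepsilon>0$ there is an $\ell$, independent of $|W|$, with the following property. Suppose that any $\ell$ of the $\omega_w$ are independent and uniform when $\omega$ is drawn from $\Omega$. Then, for the agents of any alignment,*
$$\mathbb E_{\omega\in\Omega}\,\nu(P(\omega))\le\mathbb E_{\omega\text{ uniform}}\,\nu(P(\omega))+\varepsilon n.$$

**Proof.** Fix the agents. For a partition $P$, let $S(x)$ be the set containing $x$. By duality for bipartite matching, $\nu(P)$ is the minimum over $y\in[0,1]^P$ of
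$$D(y)=\sum_{S\in P}y_S+\sum_c\max_{x:\ (c,x)\text{ an agent}}\bigl(M_c(x)-y_{S(x)}\bigr)_+,$$
where an empty maximum is zero.

Let each column with a positive maximum select a maximizing agent, breaking ties by a fixed order. A subgradient of $D$ has, in coordinate $S$, one minus the number of selected agents whose element is in $S$. Its entries have absolute value at most $b=3/\theta$.

Run $L$ iterations of projected subgradient descent from $y=0$, with step $1/(b\sqrt L)$. Let $\bar D(\omega)$ be the average of $D$ over the iterates for $P(\omega)$. The standard analysis [5, proof of Theorem 3.2] gives
$$\nu(P(\omega))\le\bar D(\omega)\le\nu(P(\omega))+bq/\sqrt L.$$
Choose $L$ so that the last term is at most $\varepsilon n$.

Write $\sum_Sy_S=\frac13\sum_xy_{S(x)}$. Then $\bar D$ is a sum of one term for each element and one for each column. Finding $S(x)$ takes three queries to the bijections $\omega_w$. An update of $y_S$ depends on boundedly many other sets, because each element and each column has boundedly many agents. So every term can be evaluated by at most $\ell=\ell(K,L)$ adaptive queries. Its distribution is therefore the same under $\Omega$ as under a uniform scheme, and so $\bar D$ has the same mean under both. ∎

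It remains to assemble the reduction. Choose $\eta$ small, then $T$ large, then $\varepsilon$ small, and take $\ell\ge3$ as in Lemma 19.

An $\ell$-wise independent multiset $\Omega$ of size $|W|^{O(1)}$ can be constructed in polynomial time, as follows. Each $\omega_w$ has $K!$ possible values. For each prime factor $p$ of $K!$, counted with multiplicity, take the smallest field of characteristic $p$ with at least $|W|$ elements. Evaluate a random polynomial of degree less than $\ell$ at $|W|$ distinct points, and apply a fixed nonzero linear map to $\mathbb F_p$. Together these values specify the $\omega_w$. This $\Omega$ is admissible, and we output the $k=|\Omega|$ partitions $P(\omega)$.

In case (Yes), Lemma 13 gives an alignment of agreement at least $(1-3\eta)^2/3$. In case (No), Lemmas 11, 19 and 18 bound the agreement of every alignment by
$$0.2592+2\eta+2\varepsilon+O(T^{-1/3}).$$
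By (1), the ratio of the two optima can be made arbitrarily close to, or larger than,
$$\frac{1-0.2592}{2/3}=1.1112>\frac{10}9.$$
This completes the proof of Theorem 15.
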